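# Optimal Communication for Linear Speedup over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ workers that minimize a smooth, strongly convex function on $\mathbb R^d$ with condition number $\kappa$. Each worker draws $T$ stochastic gradients and communicates over a graph with spectral gap $1-\rho$. Qin, Etesami and Uribe showed that order $\kappa n/(1-\rho)$ communication rounds give error $O(1/(nT))$. Under the same assumptions, we show that $O(\sqrt\kappa\log n\log(\kappa n)/\sqrt{1-\rho})$ gossip rounds suffice, and that this cannot be improved in general when $3\le\kappa\le n$. We then characterize the number of rounds needed for linear speedup on every connected graph, through the growth of its balls. The characterization is sharp in $\kappa$ in high dimension, and sharp in every dimension for fixed $\kappa\ge3$. On bounded-degree expanders, the two answers are $\Theta(\sqrt\kappa\log^2n)$ and $\Theta(d\log n\,\log(1+\frac{\log n}{d}))$. The lower bounds hold for all randomized protocols with unlimited message size.

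## 1 Introduction

With $T$ noisy gradients, stochastic gradient methods minimize a $\mu$-strongly convex function to accuracy $O(\sigma^2/(\mu T))$, where $\sigma^2$ is the noise variance. A network of $n$ workers achieves *linear speedup* if it divides this error by $n$. Exchanging information is often much more expensive than computing a gradient, so one wants linear speedup with as few exchanges as possible.

In Decentralized Local SGD, workers take gradient steps on their own and occasionally average with their neighbors. Qin, Etesami and Uribe [1, Theorem 2] proved that, with $R\le\sqrt{2T}$ suitably spaced rounds, the average iterate satisfies

$$\mathbb E F(\bar x^T)-F^*\le\frac{\beta^2(F(x^0)-F^*)}{T^2}+\frac{2\kappa\sigma^2}{\mu nT}+\frac{144\kappa^2\sigma^2}{(1-\rho^2)\mu TR},\tag{1}$$

where $\beta\ge2\kappa^2$ is a step-size parameter. The last two terms balance when $R$ has order $\kappa n/(1-\rho)$, which does not depend on $T$. This paper asks how small such a horizon-free number of rounds can be on a given network.

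### 1.1 Related Work

With a central server, Spiridonoff et al. [2] obtain linear speedup in $O(\kappa n)$ rounds. For fixed $\kappa$, Yuan and Ma [3] use $n^{1/3}\operatorname{polylog}T$ rounds, and Yu and Jin [4] use $O(\log T)$ rounds with geometrically growing batches. On general graphs, Takezawa et al. [5] replace the spectral gap by an average over all eigenvalues, for a method that communicates at every step. Sun and Yuan [6] reach accuracy $\epsilon$ in $\tilde O\big((\frac{\sigma^2}{\mu n\epsilon}+\sqrt{\frac{\kappa}{1-\rho}})\log\frac1\epsilon\big)$ rounds. At $\epsilon\asymp1/(nT)$, both terms grow with $T$.

Three lower bounds are closest to ours. Woodworth et al. [7] treat all-to-all communication. Their strongly convex bound contains the factor $\exp(-R\log n/\sqrt\kappa)$, which they do not expect to be tight. Tyurin and Richtárik [8] characterize nonconvex time complexity on graphs, for zero-respecting methods, up to a factor $\log n$. Duchi et al. [9] find that order $d\log\log(\text{batch size})$ non-adaptive batches nearly recover the sequential rate, and give lower bounds. Their model has no network and no adaptivity between rounds.

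We borrow several ideas. The algorithms use acceleration under strong growth [10], growing batches [4], a local phase followed by a global one [11], Chebyshev gossip [12], aggregation from the workers nearest to a pivot [8], and parallel grid search [9]. The hard instances use randomly revealed coordinates [13], Lipschitz chain links [7], soft projection [14], and nested balls [9]. Our contribution is to determine how many workers must cooperate at each accuracy level, and to prove that the resulting communication costs add up across levels.

Our setting is narrower than that of [5, 6], which allow different objectives at different workers. We also change the algorithm of [1], and make no claim that plain Decentralized Local SGD attains our bounds.

### 1.2 Contributions and Organization

Theorem 1 improves (1) in the same gossip model. In the round count, the factor $n$ becomes $\log n\log(\kappa n)$, and the factors $\kappa$ and $1/(1-\rho)$ become their square roots. The statistical term loses its factor $\kappa$, the initial error decays exponentially, and the guarantee holds at every worker. Theorems 2 and 3 give matching upper and lower bounds on each individual graph. To our knowledge, no such characterization was previously available.

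Section 2 gives the model and Section 3 the main results. Section 4 evaluates them on specific networks, and Section 5 concludes. Appendix A proves the lemmas and the lower bounds.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\operatorname{dist}$ for graph distance. The minimizer is $x^*$, the minimum is $F^*$, and $\xi^0=F(x^0)-F^*$. The letter $C$ denotes universal constants, and $C_A$ denotes constants that depend only on $A$.

## 2 Problem Formulation

There are $n\ge2$ workers on a connected undirected graph. The matrix $W$ is symmetric, doubly stochastic, and supported on the edges and the diagonal. Its second largest eigenvalue modulus is $\rho<1$. We use the assumptions of [1].

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$.

**Assumption 2.** A query at $x$ returns $\nabla F(x)+e$. Given the past and the current query points, the workers' errors are independent, have mean zero, and satisfy $\mathbb E\|e\|^2\le c\|\nabla F(x)\|^2+\sigma^2$.

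A *protocol* runs for $T$ iterations, and each worker may make one query per iteration. At the end of each iteration in a predetermined set $\mathcal I\subseteq[T]$, neighbors exchange messages. The number of rounds is $R=|\mathcal I|$.

The lower bounds allow shared randomness and arbitrary messages. They also allow the output $\hat x$ to be any function of all workers' histories, which covers $\bar x^T$ in (1). For $A\ge1$ and $\sigma>0$, call a protocol *$A$-efficient* if

$$\mathbb EF(\hat x)-F^*\le\frac{A\sigma^2}{\mu nT}$$

on every instance with $c=0$, $x^0=0$ and $\xi^0\le\sigma^2/(\mu T)$. Restricting the instances in this way only strengthens the lower bounds.

Our methods maintain a state $u=(x,z)$. Let $\alpha=1/(2\sqrt\kappa)$ and $y=y(u)=(x+\alpha z)/(1+\alpha)$. Given an estimate $g$ of $\nabla F(y)$, the accelerated update is

$$\operatorname{Step}(u,g)=\Big(y-\frac g{2L},\ (1-\alpha)z+\alpha y-\frac\alpha\mu g\Big).$$

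The stage length, number of stages and batch sizes are

$$N=\lceil17\sqrt\kappa\rceil,\qquad K=\Big\lfloor\frac{T}{4N(1+c)}\Big\rfloor,\qquad b_k=\Big\lceil c+\frac{T}{2^{k+3}N}\Big\rceil.\tag{2}$$

Let $q=\lceil\log_2(200\kappa^{3/2}n)/\sqrt{1-\rho}\,\rceil$ and $P=\mathsf T_q(W/\rho)/\mathsf T_q(1/\rho)$, where $\mathsf T_q$ is the Chebyshev polynomial of degree $q$. If $\rho=0$, let $P=W$. Applying $P$ takes at most $q$ multiplications by $W$.

> **Algorithm 1: Multistage Decentralized Local SGD**
>
> 1. Each worker $i$ sets $u_i=(x^0,x^0)$.
> 2. For stages $k=K-1,\dots,0$, repeat the following $N$ times:
>    - If $2^k<n$, set $u_i\leftarrow\sum_jP_{ij}u_j$ for all $i$.
>    - Each worker averages $b_k$ stochastic gradients at $y(u_i)$ into $g_i$, and sets $u_i\leftarrow\operatorname{Step}(u_i,g_i)$.
>    - If $2^k<n$, set $u_i\leftarrow\sum_jP_{ij}u_j$ for all $i$.
> 3. Worker $i$ outputs the first component $x_i$ of $u_i$.

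## 3 Main Results: Convergence and Optimal Communication Complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*

$$\bar R=4qN\lceil\log_2n\rceil=O\Big(\frac{\sqrt\kappa\,\log n\,\log(\kappa n)}{\sqrt{1-\rho}}\Big).$$

*If $T\ge2\bar R$, then Algorithm 1 uses at most $T$ iterations and $\bar R$ rounds, with one vector of $\mathbb R^d$ per message. Every worker satisfies*

$$\mathbb EF(x_i)-F^*\le2\cdot8^{-K}\xi^0+\frac{1152\,\sigma^2}{\mu nT}.$$

The proof uses the potential $\Phi(x,z)=F(x)-F^*+\frac\mu2\|z-x^*\|^2$ and two lemmas, both proved in the appendix.

**Lemma 1.** *Fix $u$ and let $y=y(u)$. If $\mathbb Eg=\nabla F(y)$ and $\mathbb E\|g-\nabla F(y)\|^2\le\|\nabla F(y)\|^2+s^2$, then*

$$\mathbb E\Phi(\operatorname{Step}(u,g))\le(1-\alpha)\Phi(u)+\frac{s^2}{4L}.$$

**Lemma 2.** *Let $\Psi$ and $\Psi^+$ be the values of $\max_i\mathbb E\Phi(u_i)$ before and after one repetition in a stage with $2^k<n$. Then, with $m'=n$,*

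$$\Psi^+\le\Big(1-\frac\alpha4\Big)\Psi+\frac{\sigma^2}{2Lm'b_k}.\tag{3}$$

*Proof of Theorem 1.* Queries take $N\sum_{k<K}b_k\le NK(1+c)+T/4\le T/2$ iterations. At most $\lceil\log_2n\rceil$ stages communicate, and each repetition mixes two vectors twice. This gives at most $\bar R\le T/2$ rounds, each of which gets its own iteration.

Since $b_k\ge c$, Lemma 1 shows that (3) also holds for a step that uses the exact average of $m'b_k$ queries at one point. In particular, it holds with $m'=1$ in the stages without communication. We have $(1-\alpha/4)^N\le1/8$ and $N\le18\sqrt\kappa$. Iterating (3) over stage $k$ therefore gives

$$\Psi_{\rm end}\le\frac18\Psi_{\rm start}+\frac{576\cdot2^k\sigma^2}{\mu m'T}.\tag{4}$$

Every stage has $m'\ge n2^{-k}$, and initially $\Phi\le2\xi^0$. The final potential is thus at most

$$2\cdot8^{-K}\xi^0+\frac{576\sigma^2}{\mu nT}\sum_{k\ge0}8^{-k}4^k.\qquad\square$$

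This proof needs only $n2^{-k}$ cooperating workers in stage $k$. We now use that freedom to obtain the optimal bound on each graph.

### 3.1 Arbitrary Networks

For $0<m\le n$, let $r(v,m)$ be the smallest integer $r\ge0$ such that at least $m$ workers lie within distance $r$ of $v$. In particular, $r(v,m)=0$ for $m\le1$. For $d\in\{1,2,\dots,\infty\}$, let

$$k_0=0,\qquad k_{j+1}=k_j+1+\lfloor k_j/d\rfloor,$$

so that $k_j=j$ when $d=\infty$. For a weight $\omega\ge1$, define

$$\Gamma_{d,\omega}(m)=\min_{v_0,v_1,\ldots\in[n]}\ \sum_{j\ge0}\Big[\omega\,r(v_j,m2^{-k_j})+\operatorname{dist}(v_j,v_{j+1})\Big].\tag{5}$$

The first term pays for collecting gradients at a pivot $v_j$. The second pays for moving the pivot.

**Theorem 2.** *On every connected graph, the following hold.*

*(a) For $0<m\le n$, let $\bar R=36\,\Gamma_{\infty,\sqrt\kappa}(m)$ and suppose $T\ge2\bar R$. There is a protocol with at most $\bar R$ rounds and one vector per message in which, under Assumptions 1 and 2, a designated worker outputs $\hat x$ with*

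$$\mathbb EF(\hat x)-F^*\le2\cdot8^{-K}\xi^0+\frac{1152\,\sigma^2}{\mu mT}.$$

*(b) Let $\kappa\ge3$ and $T\ge1$. In all sufficiently large dimensions, depending on the other parameters, every $A$-efficient protocol has*

$$R\ge\Gamma_{\infty,\sqrt\kappa}(n/C_A)/C_A.$$

Consequently, a sequence of networks admits linear speedup with $O(R_n)$ rounds for all large $T$, in every dimension, if and only if $\Gamma_{\infty,\sqrt\kappa}(\varepsilon n)=O(R_n)$ for some constant $\varepsilon>0$. When $m=n$, delivering $\hat x$ to all workers costs only $r(v_0,n)\le\Gamma_{\infty,\sqrt\kappa}(n)$ further rounds. Since $r(v,m)\le m$, part (a) also shows that $O(\sqrt\kappa\,n)$ rounds suffice regardless of the spectral gap.

*Proof of (a).* Take pivots attaining (5), and keep a single state, which is held by $v_k$ during stage $k$. In each of the $N$ steps, $v_k$ sends $y(u)$ along a shortest-path tree to its $m'=\lceil m2^{-k}\rceil$ nearest workers. Each of them makes $b_k$ queries. The answers are summed up the tree, and $v_k$ applies Step with their average.

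A step takes $2r(v_k,m2^{-k})$ rounds, and moving the state takes $2\operatorname{dist}(v_{k+1},v_k)$ rounds. The total is at most $\bar R$. The iteration count and the summation of (4) are as in Theorem 1, with $m$ in place of $n$. $\square$

### 3.2 Arbitrary Dimension

In low dimension, the workers can cross several accuracy levels at once by searching a net in parallel. The sequence $k_j$ records how many.

**Theorem 3.** *On every connected graph and in every dimension $d\ge1$, the following hold.*

*(a) For $0<m\le n$, let $\bar R=C\sqrt\kappa\log(2\kappa)\,\Gamma_{d,1}(m)$ and suppose $T\ge2\bar R$. There is a protocol with at most $\bar R$ rounds and at most $n^{1/12}$ vectors per message in which, under Assumptions 1 and 2, a designated worker outputs $\hat x$ with*

$$\mathbb EF(\hat x)-F^*\le2\cdot8^{-\lfloor T/(24N(1+c))\rfloor}\xi^0+\frac{C\sigma^2}{\mu mT}.$$

*(b) For $\kappa\ge3$ and $T\ge1$, every $A$-efficient protocol has $R\ge\Gamma_{d,1}(n/C_A)/C_A$.*

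For $\delta\le1/3$, fix a $3\delta$-net $\mathcal N$ inside the unit ball with at most $Q=\delta^{-d}$ points. Such a net exists by the usual volume bound. A *net step* with budget $B\ge Q$ acts on $(x,z)$ as follows:

1. Average $B$ queries at $x$ into $g$.
2. Average $\lfloor B/Q\rfloor$ queries at each point of $x+(\|g\|/\mu)\mathcal N$.
3. Return $(x^+,x^+)$, where $x^+$ is the point whose average has the smallest norm.

**Lemma 3.** *If $B\ge\max\{c,Q\}$, then*

$$\mathbb E\Phi(x^+,x^+)\le\Big(54\kappa^3\delta^2+\frac{504\kappa^3Q^2c}{B}\Big)\Phi(x,z)+\frac{252\kappa^2Q^2\sigma^2}{\mu B}.$$

*Proof of Theorem 3(a).* Use the parameters (2) for the horizon $T'=T/6$. Put $\nu=576\sigma^2/(\mu mT')$ and $\chi=1008\kappa^3$, and take pivots attaining $\Gamma_{d,1}(m)$.

Block $j$ consists of the stages in $[k_j,k_{j+1})\cap[0,K)$ and is run by $v_j$. Process the nonempty blocks in decreasing order. With $k=k_j$, there are three cases.

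*Case 1: $2^{3k/2}\ge m$.* The pivot runs the stages alone. For each stage $k'$ of the block, the additive term in (4) is $2^{k'}m\nu\le2^{5k'/2}\nu$.

*Case 2: $2^{3k/2}<m$ and $2^{k/(8d)}<\chi$.* Run the stages as in Theorem 2(a). Stage $k'$ has additive term at most $4^{k'}\nu$. The block has at most $1+8\log_2\chi$ stages, each taking at most $2Nr(v_j,m2^{-k})$ rounds.

*Case 3: $2^{3k/2}<m$ and $2^{k/(8d)}\ge\chi$.* Replace the block by 48 net steps with $\delta=2^{-k/(8d)}$ and $Q=2^{k/8}$. Use the $\lceil m2^{-k}\rceil$ nearest workers and the budget $B=\lceil m2^{-k}\rceil b_k$. Each net step needs two broadcasts and two aggregations. The block thus takes $192\,r(v_j,m2^{-k})$ rounds and $96b_k\le6Nb_k$ query iterations. Messages contain at most $Q\le m^{1/12}$ vectors.

Here $B\ge Q^4\max\{1,c\}$ and $Q^{-1}\le\delta\le1/\chi$, so the contraction factor in Lemma 3 is at most $\delta$. Since $k\ge d$, the whole block contracts by

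$$\delta^{48}=8^{-2k/d}\le8^{-(k_{j+1}-k_j)}.$$

Also $B\ge mT'/(144\sqrt\kappa\,4^k)$. The accumulated additive term is therefore at most $126\kappa^{5/2}Q^24^k\nu\le Q^34^k\nu\le2^{5k/2}\nu$.

In all cases, an additive term created at index $k$ is later multiplied by at most $8^{-k}$. The final expected potential is at most $2\cdot8^{-K}\xi^0+\nu\sum_{k\ge0}2^{-k/2}$. Queries take at most $6\cdot T'/2=T/2$ iterations. Adding the rounds in the three cases and the pivot moves gives at most $\bar R$. $\square$

## 4 Network Examples

We first show that Theorem 1 has the correct joint dependence on $n$, $\kappa$ and $\rho$ when $3\le\kappa\le n$.

**Corollary 1.** *Take a graph on at least $\ell^3$ vertices from a fixed family of 3-regular expanders, and replace each edge by a path of $\ell$ edges. Let $\mathcal L$ be the Laplacian of the resulting $n$-vertex graph, and let $W=I-\mathcal L/6$. Then $1-\rho=\Theta(\ell^{-2})$. For $\kappa\ge3$, $n\ge C_A$ and large $d$, every $A$-efficient protocol has*

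$$R\ge\frac{\sqrt\kappa\,\log^2n}{C_A\sqrt{1-\rho}}.$$

*Proof.* Let $f$ be a function on the vertices, with mean $a$ on the original ones. Expansion and Cauchy–Schwarz along each path give $\sum_{\rm original}(f-a)^2\le C\ell f^\top\mathcal Lf$. Comparing each new vertex with an endpoint of its path gives $\sum_{\rm all}(f-a)^2\le C\ell^2f^\top\mathcal Lf$. Since $W\succeq0$, this proves $1-\rho\ge1/(C\ell^2)$. A tent function on one path gives the reverse bound.

A ball of radius $r$ has at most $C\ell2^{r/\ell}$ vertices, and $\ell\le n^{1/4}$. For large $n$, it follows that $r(v,m)\ge\ell\log n/C$ whenever $m\ge\sqrt n$. This applies to order $\log n$ terms of $\Gamma_{\infty,\sqrt\kappa}(n/C_A)$, so Theorem 2(b) gives the claim. $\square$

**Corollary 2.** *Let $J_d=d\log(1+\frac{\log n}d)$. For a sufficiently large fixed $A$, large $n$, and all sufficiently large $T$, the least number of rounds of an $A$-efficient protocol has the following order.*

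| Network | High dimension, any $\kappa\ge3$ | Any dimension $d$, fixed $\kappa\ge3$ |
|---|---|---|
| Bounded degree and diameter $O(\log n)$ | $\sqrt\kappa\log^2n$ | $J_d\log n$ |
| $p$-dimensional grid with equal sides, $p$ fixed | $\sqrt\kappa\,n^{1/p}$ | $n^{1/p}$ |
| Bounded diameter | $\sqrt\kappa\log n$ | $J_d$ |

*Proof.* The ratio $(k_{j+1}+d)/(k_j+d)$ lies in $[1+\frac1{2d},1+\frac1d]$. Hence, for $x\ge1$, the number of indices with $k_j<x$ is $\Theta(d\log(1+x/d))$.

In the first row, $r(v,m)=O(\log n)$ always, and $r(v,m)=\Omega(\log n)$ for $m\ge\sqrt n$. In the second, $r(v,m)=\Theta(m^{1/p})$ for $m>1$. In the third, $r(v,m)=\Theta(1)$ for $m>1$. These bounds are uniform in $v$. Insert them in (5), using a constant pivot for the upper bounds, and apply Theorems 2 and 3. $\square$

For comparison, (1) calls for order $\kappa n$ rounds on an expander and order $\kappa n^3$ rounds on a path.

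## 5 Conclusion

The communication cost of linear speedup is a sum, over accuracy levels, of the radius needed to reach enough workers, plus the cost of moving between those groups. The dimension determines how many levels must be visited.

Theorem 3 is sharp only for fixed $\kappa$, and the joint dependence on $\kappa$ and $d$ is not settled here. The protocols of Theorems 2 and 3 require knowledge of the graph. The constants, especially in the lower bounds, are large and have not been optimized.

## References

1. T. Qin, S. R. Etesami, C. A. Uribe. Communication-efficient decentralized local SGD over undirected networks. arXiv:2011.03255, 2020.
2. A. Spiridonoff, A. Olshevsky, I. Ch. Paschalidis. Communication-efficient SGD: From local SGD to one-shot averaging. NeurIPS, 2021.
3. H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.
4. H. Yu, R. Jin. On the computation and communication complexity of parallel SGD with dynamic batch sizes for stochastic non-convex optimization. ICML, 2019.
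5. Y. Takezawa, A. Koloskova, S. U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
6. M. Sun, K. Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496, 2026.
7. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
8. A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
9. J. Duchi, F. Ruan, C. Yun. Minimax bounds on stochastic batched convex optimization. COLT, 2018.
10. S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS, 2019.
11. C. Hou, K. Thekumparampil, G. Fanti, S. Oh. FedChain: Chained algorithms for near-optimal communication cost in federated learning. ICLR, 2022.
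12. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.
13. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
14. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

## A Auxiliary Results and Proofs

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $h=\nabla F(y)$ and $w=(1-\alpha)z+\alpha y$, and let $(x^+,z^+)$ be the new state. Smoothness and $\alpha^2/\mu=1/(4L)$ give

$$\mathbb EF(x^+)\le F(y)-\frac{\|h\|^2}{2L}+\frac{\mathbb E\|g\|^2}{8L},$$

$$\frac\mu2\mathbb E\|z^+-x^*\|^2=\frac\mu2\|w-x^*\|^2-\alpha\langle h,w-x^*\rangle+\frac{\mathbb E\|g\|^2}{8L}.$$

Since $\alpha(z-y)=y-x$, we have $\alpha(w-x^*)=\alpha(y-x^*)+(1-\alpha)(y-x)$. Strong convexity then yields

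$$-\alpha\langle h,w-x^*\rangle\le\alpha F^*+(1-\alpha)F(x)-F(y)-\frac{\alpha\mu}2\|y-x^*\|^2.$$

Add the first two relations and insert the third. The result follows from $\|w-x^*\|^2\le(1-\alpha)\|z-x^*\|^2+\alpha\|y-x^*\|^2$ and $\mathbb E\|g\|^2\le2\|h\|^2+s^2$. $\square$

*Proof of Lemma 2.* The matrix $P$ is symmetric, $P\mathbf1=\mathbf1$, and

$$\|P-\mathbf1\mathbf1^\top/n\|\le2(1+\sqrt{1-\rho})^{-q}\le2^{1-q\sqrt{1-\rho}}.$$

Here we used $|\mathsf T_q|\le1$ on $[-1,1]$ and $\mathsf T_q(t)\ge\frac12(t+\sqrt{t^2-1})^q$ for $t\ge1$. Therefore $\sum_j|P_{ij}-1/n|\le\varepsilon:=1/(100\kappa^{3/2}\sqrt n)$.

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$, $u^*=(x^*,x^*)$, $b=b_k$ and $a=\sqrt{2\Psi/\mu}$, so that $|u_i-u^*|\le a$. Bars denote averages over workers. The states after the first mixing satisfy $u_i'-\bar u=\sum_j(P_{ij}-1/n)(u_j-u^*)$. Hence $|u_i'-\bar u|\le\varepsilon a$ and $|u_i'-u^*|\le2a$.

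Write the update as $u_i''=S(u_i')+Ee_i$, where $S$ is the noiseless step, $E$ is linear, and $e_i$ is the batch error. Then $\|E\|\le1/\sqrt{L\mu}$, and $S$ is $3\sqrt\kappa$-Lipschitz and fixes $u^*$. Since $b\ge c$, we have $|e_i|\le2La+\sigma/\sqrt b$. Thus $|u_i''-u^*|\le8\sqrt\kappa a+\sigma/\sqrt{L\mu b}$.

Let $\tilde u=S(\bar u)+E\bar e$, so that $|\bar u''-\tilde u|\le3\sqrt\kappa\varepsilon a$. After the second mixing,

$$|u_i^+-\tilde u|\le\varepsilon\big(11\sqrt\kappa a+\sigma/\sqrt{L\mu b}\big).$$

As $n\ge2$, the conditional variance of $\bar e$ is at most

$$\|\nabla F(y(\bar u))\|^2+\frac{L^2}n\sum_i\|u_i'-\bar u\|^2+\frac{\sigma^2}{nb}.$$

Lemma 1 and convexity of $\Phi$ give $\mathbb E\Phi(\tilde u)\le(1-\alpha+\kappa\varepsilon^2/2)\Psi+\sigma^2/(4Lnb)$.

Finally, $\Phi$ is nonnegative and $L$-smooth, so $\|\nabla\Phi\|^2\le2L\Phi$. This implies $\Phi(u+w)\le(1+\alpha/2)\Phi(u)+3L\sqrt\kappa\|w\|^2$. Combining the estimates,

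$$\Psi^+\le\Big(1-\frac\alpha2+1453\kappa^{5/2}\varepsilon^2\Big)\Psi+\Big(\frac5{16}+6\kappa^{3/2}n\varepsilon^2\Big)\frac{\sigma^2}{Lnb}.$$

The choice of $\varepsilon$ gives (3). $\square$

*Proof of Lemma 3.* Put $G=\|\nabla F(x)\|$, $V=cG^2+\sigma^2$ and $e=g-\nabla F(x)$, so that $\mathbb E\|e\|^2\le V/B$. Let $e_y$ be the error of the average at a net point $y$.

Since $\|x-x^*\|\le(\|g\|+\|e\|)/\mu$, some net point lies within $(3\delta\|g\|+\|e\|)/\mu$ of $x^*$. The selection rule therefore gives

$$\|\nabla F(x^+)\|\le3\kappa\delta G+2\kappa\|e\|+2\max_y\|e_y\|.$$

Every net point has $\|\nabla F(y)\|\le2\kappa G+\kappa\|e\|$. With $B\ge c$, this gives $\mathbb E[c\|\nabla F(y)\|^2+\sigma^2]\le10\kappa^2V$. Summing over at most $Q$ points, each with at least $B/(2Q)$ queries, yields $\mathbb E\max_y\|e_y\|^2\le20\kappa^2Q^2V/B$. Hence

$$\mathbb E\|\nabla F(x^+)\|^2\le27\kappa^2\delta^2G^2+252\kappa^2Q^2V/B.$$

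Conclude using $\Phi(x^+,x^+)\le\|\nabla F(x^+)\|^2/\mu$ and $G^2\le2L\Phi(x,z)$. $\square$

### A.2 Information Flow in the Network

A *slot* is a pair $a=(v,t)\in[n]\times[T]$. We may assume that every slot makes a query $x_a$. Write $(v,t)\prec(v',t')$ if $t<t'$ and $|\mathcal I\cap[t,t')|\ge\operatorname{dist}(v,v')$. Add an output slot that follows all others, with $x_{\rm out}=\hat x$. The relation $\prec$ is transitive, and $x_a$ is a function of the protocol's random seed and the answers in slots preceding $a$.

Both hard instances have independent hidden vectors $\theta_1,\dots,\theta_M$. Each query slot has independent coins $\zeta_i(a)\sim\operatorname{Bernoulli}(p_i)$, for $i\in[M]$.

A *chain* for the indices $i,\dots,i'$ is a sequence of query slots $a_i\prec\dots\prec a_{i'}$ with $\zeta_l(a_l)=1$ for each $l$. Its *length* is the sum of the distances between consecutive workers, which is at most $R$. Let $\lambda(a)$ be the largest $l$ such that a chain for $1,\dots,l$ ends in a slot preceding $a$, or $0$ if there is none. This number depends only on the coins.

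**Lemma 4.** *Suppose the answer in each slot $a$ depends only on $x_a$, the coins, $\theta_1,\dots,\theta_{\lambda(a)}$ and, if $\zeta_{\lambda(a)+1}(a)=1$, also $\theta_{\lambda(a)+1}$. Then, given the seed and all coins, $x_a$ is a function of $\theta_1,\dots,\theta_{\lambda(a)}$.*

*Proof.* If $a'\prec a$, then $\lambda(a)\ge\lambda(a')$. If also $\zeta_{\lambda(a')+1}(a')=1$, then $\lambda(a)\ge\lambda(a')+1$. Induct on time. $\square$

The next lemma shows that chains of rare successes must travel far, even though they may start anywhere in the network.

**Lemma 5.** *Let $S\ge2$ and $Q\ge6$. Suppose $S$ consecutive indices all have $p_i\le QS/(nT)$. With probability at least $1-1/Q$, every chain for these indices has length at least $\frac S4r(v,n/Q^{12})$ for some worker $v$ on the chain.*

*Proof.* Call a hop from $v$ to $v'$ short if $\operatorname{dist}(v,v')<r(v,n/Q^{12})$, and long otherwise. From each $v$ there are fewer than $n/Q^{12}$ short hops. So at most $2^Sn^SQ^{-3S}$ sequences of $S$ workers have $S/4$ or more short hops. There are at most $\binom TS\le(eT/S)^S$ increasing sequences of times. By a union bound, a chain with $S/4$ or more short hops exists with probability at most $(2e/Q^2)^S\le1/Q$.

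Any other chain has at least $S-1-S/4\ge S/4$ long hops. Take $v$ to be the origin of its shortest long hop. $\square$

We will also use a consequence of (5). For any integer $H\ge1$ and any workers $v_0,v_1,\dots$, repeating each pivot $H$ times gives

$$\Gamma_{d,\omega}(m)\le\sum_{j\ge0}\Big[H\omega\,r(v_j,m2^{-k_{Hj}})+\operatorname{dist}(v_j,v_{j+1})\Big].\tag{6}$$

Moreover, $k_{Hj}\ge Hk_j$, because the increments of $k_j$ are nondecreasing.

Put $\Delta=A\sigma^2/(\mu nT)$. In each of the next two proofs, we show that too few rounds force an error of at least $3\Delta$ with probability at least $1/2$. Some fixed choice of the hidden vectors then contradicts $A$-efficiency.

### A.3 Proof of Theorem 3(b)

**Parameters.** Fix a smooth function $\phi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For $\|\theta\|\le1$, the gradient and Hessian of $w\mapsto\langle\theta,w\rangle\phi(\|w\|^2)$ are bounded in norm by a constant $C_\phi\ge2$ that does not depend on $d$. Set

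$$\gamma=\frac1{2C_\phi},\qquad\beta=\frac{768A}{\gamma^2},\qquad H=\lceil2304\log_2\beta\rceil,\qquad m=n2^{-H}.$$

Let $\ell_j=k_{6j}$. The recursion for $k_j$ gives

$$\ell_{j+1}-\ell_j\ge6\max\{1,(\ell_j+1)/d\},\qquad\ell_{j+1}\le64(\ell_j+1).$$

With $Q_j=\beta^{3\ell_{j+1}}$, it follows that

$$n/Q_j^{12}\ge m2^{-H\ell_j}\ge m2^{-k_{6Hj}}.\tag{7}$$

Let $J$ be the least $j$ with $Q_j^{12}\ge n$. If $J=0$, then $m\le1$ and $\Gamma_{d,1}(m)=0$, so assume $J\ge1$. We will prove $R\ge\Gamma_{d,1}(m)/(12H+1)$.

**The function.** Let $s^2=384\Delta/(\mu\gamma^2)$ and $s_j=\beta^{\ell_j}s$. Draw $\theta_J,\dots,\theta_0$ independently and uniformly from the unit ball. Define centers by $o_J=0$ and $o_{j-1}=o_j+\gamma s_j\theta_j$, and put

$$h_j(x)=-2\mu\gamma s_j\langle\theta_j,x-o_j\rangle\,\phi\big(\|x-o_j\|^2/s_j^2\big),\qquad F(x)=\mu\|x\|^2+\sum_{j=0}^Jh_j(x).$$

Then $\|\nabla h_j\|\le\mu s_j$ and $\|\nabla^2h_j\|\le\mu$. The function $h_j$ vanishes outside the ball $B_j$ with center $o_j$ and radius $s_j$. It is affine on the concentric ball of half that radius, which contains $B_{j-1}$ when $j\ge1$.

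At each point, at most one $h_j$ therefore has a nonzero Hessian, so $\mu I\preceq\nabla^2F\preceq3\mu I$. The point $o_{-1}=\sum_j\gamma s_j\theta_j$ lies in every half-radius ball. The gradient vanishes there, so $x^*=o_{-1}$.

**The oracle.** Return $2\mu x+\sum_j(\zeta_j/p_j)\nabla h_j(x)$, where $p_j=\min\{1,2^{j+1}\mu^2s_j^2/\sigma^2\}$. This is unbiased and has variance at most $\sigma^2$. Our parameters satisfy

$$2^{j+1}\mu^2s_j^2/\sigma^2\le\beta^{2\ell_j+j+1}/(nT).$$

In particular, $p_j,p_{j+1}\le Q_j/(nT)$ for $j<J$. Since $\|x^*\|\le s_J/2$, we also have $\xi^0\le\mu s_J^2\le Q_{J-1}\sigma^2/(\mu nT)\le\sigma^2/(\mu T)$.

**Levels cannot be skipped.** Apply Section A.2 with the indices in the order $J,J-1,\dots,0$. Consider a modified run in which slot $a$ omits all terms with $j<J-\lambda(a)$. Lemma 4 applies to this run.

An omitted term is nonzero only if $\zeta_j(a)=1$ and $x_a\in B_j$. Given the seed and coins, $x_a$ and $o_{j+1}$ do not depend on $\theta_{j+1}$. The conditional probability that $x_a\in B_j$ is thus at most

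$$\Big(\frac{s_j}{\gamma s_{j+1}}\Big)^d\le\beta^{-d(\ell_{j+1}-\ell_j)/2}\le\beta^{-3(\ell_j+1)}.$$

The two runs agree unless some omitted term is nonzero. They therefore differ with probability at most

$$\sum_jnTp_j\beta^{-3(\ell_j+1)}\le\sum_j\beta^{j-\ell_j-2}\le1/8.$$

**Counting rounds.** Apply Lemma 5 to each pair $(j+1,j)$ with $0\le j<J$, using $S=2$ and $Q=Q_j$. All its conclusions hold with probability at least $7/8$.

On that event, a chain through all levels would visit workers $v_{J-1},\dots,v_0$ in this order, with

$$\sum_{j<J}r(v_j,n/Q_j^{12})\le2R,\qquad\sum_{j<J-1}\operatorname{dist}(v_j,v_{j+1})\le R.$$

Put $v_j=v_{J-1}$ for $j\ge J$, where the radii vanish. Then (7) and (6), with $6H$ repetitions, give $\Gamma_{d,1}(m)\le(12H+1)R$.

If $R$ is smaller than this allows, no such chain exists on that event. Given the seed and coins, the modified output then does not depend on $\theta_0$. It lies within $\gamma s/8$ of $x^*=o_0+\gamma s\theta_0$ with conditional probability at most $8^{-d}$. With probability at least $5/8$, the true error is therefore at least $\frac\mu2(\gamma s/8)^2=3\Delta$. $\square$

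### A.4 Proof of Theorem 2(b)

For $d\ge\log_2n$ we have $\Gamma_{d,1}=\Gamma_{\infty,1}$. Theorem 3(b) thus covers $3\le\kappa<144$, and we assume $\kappa\ge144$.

**Parameters.** Let $S=\lfloor\sqrt\kappa/6\rfloor\ge2$, so that $\sqrt\kappa\le9S$. Let $Q_k=2^{12+3k}A$ and $m=n/Q_1^{12}$. We will prove $R\ge\Gamma_{\infty,\sqrt\kappa}(m)/1297$, and may assume $m>1$.

Let $J\ge1$ be the largest $k$ with $Q_k^{12}<n$, and let $M=(J+1)S$. Put

$$s^2=\frac{16\Delta}{\mu S},\qquad s_i=\Big(1+\frac1S\Big)^{M-i}s,\qquad G_i=2\mu\sum_{l=i}^Ms_l\le4\mu Ss_i.$$

The *level* of $i\in[M]$ is $\lfloor(M-i)/S\rfloor$. At level $k$ we have $s_i^2\le8^{k+1}s^2$.

**The function.** Take $M$ disjoint groups of $\lfloor d/M\rfloor$ coordinates. Let $\theta_i$ be a uniformly random standard basis vector from group $i$. Write $z_i(y)=\langle\theta_i,y\rangle$ and $z_0(y)=s_0$. Define convex functions $\psi_i$ by $\psi_i(0)=0$ and

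$$\psi_i'(t)=\min\Big\{G_i,\ 8\mu S^2\Big(t-\frac{s_i}{2S}\Big)_+\Big\}.$$

Let $h_i=\psi_i(z_{i-1}-z_i)$, $h=\sum_{i=1}^Mh_i$ and $F_0(y)=\mu\|y\|^2+h(y)$. The function $h$ is nonnegative, convex, $32\mu S^2$-smooth, and $G$-Lipschitz with $G=2\sum_{i=1}^MG_i$.

The minimizer of $F_0$ is $y^*=\sum_{i=1}^Ms_i\theta_i$. Indeed, $\psi_i'(s_{i-1}-s_i)=\psi_i'(s_i/S)=G_i$, and $G_i-G_{i+1}=2\mu s_i$ with $G_{M+1}=0$.

To handle queries of large norm, let $\pi(x)=x/\sqrt{1+\|x\|^2/\Lambda^2}$. Then $\|\pi(x)\|\le\min\{\|x\|,\Lambda\}$. Direct differentiation shows that the Jacobian $\pi'$ is symmetric, has norm at most $1$, and is $6/\Lambda$-Lipschitz. Choose $\Lambda\ge6G/\mu$ so large that $G\|\pi(y^*)-y^*\|\le\Delta$. This choice does not depend on $d$ or on the hidden vectors. Define

$$F(x)=\mu\|x\|^2+h(\pi(x)).$$

In the first-order expansion of $h\circ\pi$ from $x$ to $x'$, the curvature of $\pi$ contributes at most $\frac{3G}\Lambda\|x'-x\|^2\le\frac\mu2\|x'-x\|^2$ in absolute value. Hence $F$ is $\mu$-strongly convex, and it is smooth with constant $3\mu+32\mu S^2\le L$. Its initial gap satisfies

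$$\xi^0\le F(0)\le G_1s_0\le2^{9+3J}\Delta\le\sigma^2/(\mu T).$$

Since $F(x)\ge F_0(\pi(x))$ and $F^*\le F(y^*)\le F_0(y^*)+\Delta$, we also have

$$F(x)-F^*\ge\mu\|\pi(x)-y^*\|^2-\Delta.\tag{8}$$

**The oracle.** Let $\tau=s/(4S)$ and $y=\pi(x)$. Let $l$ be the largest $i\ge1$ with $|z_i(y)|>\tau$, or $0$ if there is none. Then $\nabla h_i(y)=0$ for $i\ge l+2$. With $p_i=\min\{1,2G_i^2/\sigma^2\}$, return

$$2\mu x+\pi'(x)\Big[\sum_{i\le l}\nabla h_i(y)+\frac{\zeta_{l+1}}{p_{l+1}}\nabla h_{l+1}(y)\Big],$$

omitting the last term if $l=M$. This is unbiased. Its variance is at most $\sigma^2$, because $\|\nabla h_i\|^2\le2G_i^2$. At level $k$ we have $p_i\le Q_kS/(nT)$.

**Coordinates cannot be guessed.** Consider a modified run in which slot $a$ computes $l$ using only the indices $i\le\lambda(a)$. Lemma 4 applies to this run.

The vector $\pi(x_a)$ has at most $\Lambda^2/\tau^2$ coordinates larger than $\tau$ in absolute value. Given the seed and coins, it is independent of $\theta_i$ for $i>\lambda(a)$. A union bound shows that

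$$|z_i(\pi(x_a))|\le\tau\quad\text{for all slots }a\text{, including the output, and all }i>\lambda(a),\tag{9}$$

except with probability at most $(nT+1)M\Lambda^2/(\tau^2\lfloor d/M\rfloor)$. This is at most $1/4$ for large $d$. When (9) holds, the true and modified runs coincide, by induction on time.

**Counting rounds.** Apply Lemma 5 to each level $k=1,\dots,J$, noting that $n/Q_k^{12}=m2^{-36(k-1)}$. All its conclusions hold with probability at least $3/4$.

On that event, a chain for $1,\dots,JS$ would visit workers $v_{J-1},\dots,v_0$ in this order, with

$$S\sum_{j<J}r(v_j,m2^{-36j})\le4R,\qquad\sum_{j<J-1}\operatorname{dist}(v_j,v_{j+1})\le R.$$

Put $v_j=v_{J-1}$ for $j\ge J$, where the radii vanish. Then (6) with $H=36$ gives

$$\Gamma_{\infty,\sqrt\kappa}(m)\le(36\cdot9\cdot4+1)R=1297R.$$

If $R$ is smaller than this allows, then with probability at least $1/2$ both (9) and $\lambda({\rm out})<JS$ hold. Each of the last $S$ indices then satisfies $|z_i(\pi(\hat x))|\le s/2$, while $s_i\ge s$. By (8), the error is at least $\mu Ss^2/4-\Delta=3\Delta$. $\square$
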